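\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Disp}{\mathrm{Disp}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Div}{div}

\title{Initialization Bias Survives to Convergence in Thresholded and
Asynchronous Spherical $K$-means with Small Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether spherical $K$-means, run until it stops, overcomes its
initialization. The dimension $d$ is fixed, $K\to\infty$ templates are drawn
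from a density bounded below, and $n\geq K$ observations come from a von
Mises-Fisher mixture with bounded concentrations. We treat two versions of the
algorithm. The first is the batch algorithm with a threshold: it ignores
observations farther than $K^{-1/(d-1)+\varepsilon}$ from all templates. For
small $\varepsilon$ and $n\leq K^{1+\varepsilon}$, we prove that the largest
displacement over the whole run, averaged over the templates, tends to zero.
The second version has no threshold, but makes its reassignments one at a time
or postpones each with a fixed probability. For it, the same conclusion holds
up to $n=K^{1+1/d}/\log^2K$. In both cases the output has the density of the
initialization, whatever the signal. A restriction on $n$ is necessary: for
$n\geq K^{1+2/(d-1)+\varepsilon}$, the conclusion fails for some initial
density. For the batch algorithm without a threshold, our bound holds until the
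first iteration at which the threshold would have acted; whether such an
iteration occurs is left open.
\end{abstract}

\section{Introduction}

An iterative estimator that starts from a hypothesis may return that hypothesis
even when the data do not support it. This form of confirmation bias is a known
hazard in cryogenic electron microscopy (cryo-EM), where aligning noise to a
reference can reproduce the reference~\cite{henderson}. A natural hope is that
the effect is transient. Each iteration brings in some information from the
data, so a procedure that runs to convergence might leave its starting point
behind.

The bias of a single $K$-means iteration was quantified for Gaussian noise
in~\cite{gmm}. Balanov and Bendory~\cite{source} studied directional data in
fixed dimension $d$, and showed that one population update moves $K$ uniformly
random templates by $O(K^{-1/(d-1)})$ on average. Their bound for $T$
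iterations assumes that the later steps are also small, and it deteriorates
with $T$. On the circle, where they solve the population dynamics, the bias is
indeed transient, in the sense that the templates become equally spaced with a
relaxation time of order $K^2$. Other persistence results concern either
finitely many iterations or high dimension. Klatt et al.~\cite{klatt} showed
that any fixed number of Lloyd iterations preserves the asymptotic variance of
a Poisson initialization. Lederman et al.~\cite{lederman} showed that, for two
noisy clusters in a dimension much larger than the sample size, almost every
partition is already a fixed point.

\smallskip
\noindent\textbf{Spherical $K$-means at convergence.}
We study the whole run of spherical $K$-means~\cite{dhillon} on a finite sample
in fixed dimension. The difficulty is that small steps can accumulate. A step
of length $h$ is only guaranteed to lower the objective by an amount
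proportional to $h^2$, so a template could travel far at almost no cost by
taking many tiny steps. We show that a finite sample obstructs such motion. A
template moves only when observations change clusters, and a tiny step requires
their contributions to cancel. When the cancellations are ruled out, the
objective pays in proportion to the distance traveled, as under dry friction.
The initial value of the objective then bounds the motion for all time.

\smallskip
\noindent\textbf{The experiment.}
A researcher holds $n\geq K$ observations from a von Mises-Fisher (vMF) mixture
with concentrations at most $\kappa$. The value of $\kappa$ is fixed, but it
need not be small. The researcher draws $K$ templates from a density $g$, which
is bounded below and expresses a belief about where the components lie. The
algorithm is then run until no assignment changes. We let $K\to\infty$, with a
mean cluster size $n/K$ that may grow as a small power of $K$, and ask whether
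the output reflects the data or the belief.

\smallskip
\noindent\textbf{Main results and organization.}
Section~\ref{sec:problem} defines the algorithms, and Section~\ref{sec:basic}
gives two deterministic tools. The main results, in Section~\ref{sec:main},
bound the largest displacement of a template over the entire run, averaged over
the templates.

Theorem~\ref{thm:batch} treats the batch algorithm with a threshold $R$, which
ignores an observation while it is farther than $R$ from every template. For
$R\geq n^{-1/(d-1)}$, with high probability, the displacement is at most
$(nR^{d-1}+\log n)^{a}R$, where $a$ depends only on $d$. This holds
simultaneously for all initializations by distinct templates. The bound
vanishes when $n\leq K^{1+\varepsilon}$ and $R=K^{-1/(d-1)+\varepsilon}$, for
small $\varepsilon$. Such a threshold is $K^{\varepsilon}$ times the typical
cell radius. Theorem~\ref{thm:async} needs no threshold. It treats asynchronous
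updates, in which reassignments are made one at a time or are postponed with a
fixed probability, and its bound vanishes for $n\leq K^{1+1/d}/\log^2K$.

Section~\ref{sec:extensions} draws the consequences. In both regimes the final
templates have limiting density $g$, regardless of the signal. For
$n\leq K^{1+1/d}/\log^2K$, the batch algorithm without a threshold has a fixed
point close to the initialization. Conversely, for
$n\geq K^{1+2/(d-1)+\varepsilon}$ and a suitable $g$, the templates move a
macroscopic distance even on pure noise (Theorem~\ref{thm:converse}). Thus, for
asynchronous updates, the sample size up to which every such belief is
confirmed is $K^{1+\Theta(1/d)}$.

We do not prove permanent bias for the batch algorithm without a threshold.
For that algorithm, Theorem~\ref{thm:batch} shows that the templates cannot
escape before some cell has grown to radius $R$, however many iterations are
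performed.

\section{Problem formulation}
\label{sec:problem}

We now specify the data, the initialization, and the two versions of the
algorithm.

\subsection{The von Mises-Fisher mixture model}

Fix $d\geq2$, and let $\sigma$ be the uniform probability measure on $\Sph$.
The observations $v_0,\ldots,v_{n-1}$ are i.i.d.\ with a density $p$, relative
to $\sigma$, such that
\begin{align}
    b^{-1}\leq p\leq b \label{eq:density}
\end{align}
for a fixed $b\geq1$. A vMF density is proportional to
$\exp\{\kappa\langle\theta,v\rangle\}$ for a unit vector $\theta$. Hence, every
vMF mixture with concentrations at most $\kappa$ satisfies~\eqref{eq:density}
with $b=e^{2\kappa}$, for any weights and any number of components. Pure noise
is the case $p\equiv1$. We use no property of the mixture other
than~\eqref{eq:density}.

\subsection{The finite-sample experiment}

By a \emph{random initialization} we mean templates
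$\mu_0^{(0)},\ldots,\mu_{K-1}^{(0)}$ that are independent of the data and
i.i.d.\ with a fixed density $g\geq b^{-1}$. The choice $g\equiv1$ is the
initialization of~\cite{source}. The two main theorems are stated for
deterministic templates, which may depend on the data, and are then applied to
this experiment.

\subsection{Spherical $K$-means}

Algorithm~\ref{alg:batch} is the batch algorithm. Besides the $K$ clusters, it
has a label $*$ for rejected observations, as in noise clustering~\cite{dave}.
Rejection at distance $R$ amounts to a correlation threshold of $1-R^2/2$. For
$R=\infty$ nothing is rejected, and we recover the algorithm of~\cite{source},
with conventions for ties and empty clusters.

\begin{algorithm}[t]
\caption{\texttt{Spherical $K$-means with threshold $R$}}
\label{alg:batch}
\textbf{Input:} Templates $\{\mu_\ell^{(0)}\}_{\ell=0}^{K-1}$, observations
$\{v_i\}_{i=0}^{n-1}$, and $R\in(0,\infty]$.\\
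\textbf{Output:} The templates at termination.

For $t=0,1,\ldots$, until no label changes:
\begin{enumerate}
\item Let $\cost_t(v,\ell)=\|v-\mu_\ell^{(t)}\|^2$ and $\cost_t(v,*)=R^2$. Give
each $v_i$ a label $z_i^{(t)}\in\{0,\ldots,K-1,*\}$ of least cost, keeping its
previous label if that label has least cost.
\item Let $\A_\ell^{(t)}=\{v_i:z_i^{(t)}=\ell\}$ and
$s_\ell^{(t)}=\sum_{v\in\A_\ell^{(t)}}v$. Set
$\mu_\ell^{(t+1)}=s_\ell^{(t)}/\|s_\ell^{(t)}\|$ if $s_\ell^{(t)}\neq0$, and
$\mu_\ell^{(t+1)}=\mu_\ell^{(t)}$ otherwise.
\end{enumerate}
\end{algorithm}

The \emph{asynchronous algorithm} has $R=\infty$ and a parameter
$q\in(0,1/2]$. It differs from Algorithm~\ref{alg:batch} only in the first step
of the iterations $t\geq1$. Among the observations whose label does not have
least cost, a set $W_t$ is selected, together with a nearest template for each
of its members. The selection may depend arbitrarily on the past. Each member
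of $W_t$ then independently moves to its new template with probability $1-q$.
All other labels are kept.

Selecting all eligible observations gives the batch algorithm in which each
reassignment is postponed with probability $q$. Selecting one observation,
repeatedly until it moves, gives the \emph{sequential algorithm}, which updates
the templates after every single reassignment. In this case the postponements
only insert idle iterations, so we may take $q=1/2$.

\subsection{Notation convention}

Let $D\triangleq d-1$. All distances are Euclidean; on the sphere they are
within a factor $\pi/2$ of geodesic distances. The cap
$\B(x,r)\triangleq\{v\in\Sph:\|v-x\|\leq r\}$ has measure of order $r^D$ for
$r\leq2$. The positive constants $c,C$ depend only on $d$ and $b$. We write
\begin{align}
    \Delta_\ell^{(t)}\triangleq\mu_\ell^{(t+1)}-\mu_\ell^{(t)},
    \qquad
    J_t\triangleq\sum_{i=0}^{n-1}\cost_t(v_i,z_i^{(t)})
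\end{align}
for the steps and the objective. The quantity of interest is
\begin{align}
    \Disp\triangleq\frac1K\sum_{\ell=0}^{K-1}\,
    \sup_{t\geq0}\|\mu_\ell^{(t)}-\mu_\ell^{(0)}\|\in[0,2].
\end{align}
Under a random initialization, a given cap of radius $r\leq2$ contains no
template with probability at most $e^{-cKr^D}$. Integrating this tail gives
\begin{align}
    \E J_0\leq CnK^{-2/D}. \label{eq:J0}
\end{align}

\section{Relation to smoothed analysis and fundamental properties}
\label{sec:basic}

Our approach is closest to the running-time analysis of $K$-means. Har-Peled
and Sadri~\cite{harpeled} bounded the decrease of the objective from below for
single-point and lazy variants. Arthur, Manthey, and R\"oglin~\cite{amr} did so
for the batch algorithm on randomly perturbed data. From~\cite{amr} we borrow
the graph of reassignments, the fact that an unbalanced cluster is located by
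the points it exchanges, and the argument that separates interacting centers.
The decrease guaranteed there is an inverse power of $n$ and $K$, which is much
too small to confine the templates. We need a decrease that is an inverse power
of the \emph{local} sample size, and that occurs near each moving template,
outside small exceptional regions. Using an energy budget to limit the activity
per site is also familiar from zero-temperature spin dynamics~\cite{nns}.

\subsection{The cost of a step}

The first lemma records the standard descent property in the form we need.

\begin{lem}[Cost of a step]
\label{lem:cost}
For both algorithms, labels change in only finitely many iterations, and
\begin{align}
    J_t-J_{t+1}\geq\sum_{\ell=0}^{K-1}\|s_\ell^{(t)}\|\,\|\Delta_\ell^{(t)}\|^2.
    \label{eq:descent}
\end{align}
Moreover, if $\A_\ell^{(t)}\subseteq\B(\mu_\ell^{(t)},r)$ with $r\leq1$, then
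\begin{align}
    \|\Delta_\ell^{(t)}\|\leq r,
    \qquad
    (1-r^2/2)\,|\A_\ell^{(t)}|\leq\|s_\ell^{(t)}\|\leq|\A_\ell^{(t)}|.
    \label{eq:smallcluster}
\end{align}
\end{lem}

\begin{proof}
Let a cluster $\A$ have sum $s$, template $\mu$, and updated template $\mu'$.
The update lowers its cost by
$2\langle s,\mu'-\mu\rangle=\|s\|\|\mu'-\mu\|^2$, and every change of label
strictly lowers the cost. This proves~\eqref{eq:descent}. After the update the
cluster costs $2(|\A|-\|s\|)$, so the total cost depends only on the labels.
Hence, a labeling that has been left never recurs. Finally,
$\langle s,\mu\rangle\geq(1-r^2/2)|\A|\geq(1-r^2/2)\|s\|$, which
gives~\eqref{eq:smallcluster}.
\end{proof}

\subsection{Paths among small exceptional sets}

Friction will fail in some small regions determined by the data, which we call
\emph{islands}. A step is \emph{free} if its two endpoints lie in the same
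island, and \emph{paid} otherwise. The next lemma shows that free steps cannot
carry a template far.

\begin{lem}[Paths among islands]
\label{lem:islands}
Suppose that the islands have diameter at most $\alpha$ and mutual distance at
least $\beta>0$. If the paid steps of a sequence $x_0,\ldots,x_T$ have total
length $P$, then
\begin{align}
    \|x_T-x_0\|\leq\alpha+(1+\alpha/\beta)P.
\end{align}
\end{lem}

\begin{proof}
List the free steps in order, and split the list into maximal blocks that use a
single island. Between two successive blocks, the paid steps cover a distance
of at least $\beta$. Thus, there are at most $1+P/\beta$ blocks. From the start
of a block to its end, the net displacement is at most $\alpha$. All steps
outside these time intervals are paid.
\end{proof}

\section{Fixed dimension and unbounded number of iterations}
\label{sec:main}

\subsection{The thresholded batch algorithm}

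For a finite threshold $R$, define the local sample size
\begin{align}
    N\triangleq nR^D+\log n,
    \qquad\text{and let}\qquad H\triangleq N^{d+1}.
\end{align}
In a batch iteration many observations change clusters at once, and their
effects on a given template can cancel. The next proposition shows that, away
from the islands, they cannot cancel for all the templates in a neighborhood.
It is the main technical step, and is proved in Appendix~\ref{app:proof}.

\begin{proposition}[Every paid step is close to a large step]
\label{prop:large}
There are $a_0=a_0(d)>0$ and $n_0=n_0(d,b)$ with the following property. Let
$n\geq n_0$, put $\delta=N^{-a_0}$, and assume
$n^{-1/D}\leq R\leq\delta N^{-3}$. With probability at least $1-1/n$, there are
islands of diameter at most $8N^2R$ and mutual distance at least $NR$ such
that:
\begin{enumerate}
\item[(i)] Every cap of radius $2NR$ contains at most $H$ observations.
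\item[(ii)] In every run of Algorithm~\ref{alg:batch} from pairwise distinct
templates, and for every nonzero paid step $\Delta_\ell^{(t)}$ with $t\geq1$,
there is a template $k$ with
\begin{align}
    \|\mu_k^{(t)}-\mu_\ell^{(t)}\|\leq NR,
    \qquad
    \max\{\|\Delta_k^{(t-1)}\|,\|\Delta_k^{(t)}\|\}>\delta R.
\end{align}
\end{enumerate}
\end{proposition}

Since the objective can afford only a limited number of large steps, we obtain
a bound that does not depend on the number of iterations.

\begin{thm}[Permanent bias of the thresholded batch algorithm]
\label{thm:batch}
There are $a=a(d)$ and $n_0=n_0(d,b)$ such that the following holds for
$n\geq n_0$ and $n^{-1/D}\leq R<\infty$. With probability at least $1-1/n$,
simultaneously for all $K$ and all pairwise distinct initial templates,
Algorithm~\ref{alg:batch} with threshold $R$ satisfies
\begin{align}
    \Disp\leq(nR^{d-1}+\log n)^aR. \label{eq:batch}
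\end{align}
On the same event, the algorithm without a threshold
satisfies~\eqref{eq:batch} with the supremum restricted to $t\leq T_R$. Here,
$T_R\leq\infty$ is the first iteration at which some observation is at distance
at least $R$ from all templates.
\end{thm}

\begin{proof}
Take $a=2a_0+2d+4$. Since $N\geq\log n$, we may assume that $N$ is large. If
$R>\delta N^{-3}$, then $N^aR\geq2$ and there is nothing to prove. Otherwise,
we work on the event of Proposition~\ref{prop:large}.

Call a step \emph{large} if it is longer than $\delta R$. By
Lemma~\ref{lem:cost}, every step has length at most $R$, and a large step
contributes at least $\delta^2R^2/2$ to~\eqref{eq:descent}. By (i), at most
$KH$ observations are assigned to templates at any time, so
\begin{align}
    (n-KH)R^2\leq J_t\leq J_0\leq nR^2 .
\end{align}
Therefore, the entire run contains at most $2KH/\delta^2$ large steps.

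Charge each nonzero paid step $\Delta_\ell^{(t)}$ with $t\geq1$ to a large step
$\Delta_k^{(t')}$ provided by (ii). For fixed $(k,t')$ there are two possible
values of $t$. For each of them, the templates $\ell$ that charge $(k,t')$ have
disjoint nonempty clusters inside $\B(\mu_k^{(t)},(N+1)R)$. By (i), a large
step is thus charged at most $2H$ times. Including the $K$ steps at $t=0$, the
paid steps of all templates have total length at most $KR(1+4H^2/\delta^2)$.
Applying Lemma~\ref{lem:islands} to each template gives
\begin{align}
    \Disp\leq8N^2R+(1+8N)(1+4H^2/\delta^2)R\leq N^aR .
\end{align}
For the last claim, the label $*$ is never a minimizer before iteration $T_R$.
Hence, the two algorithms have the same templates for $t\leq T_R$.
\end{proof}

\subsection{The asynchronous algorithm}

With asynchronous updates, a cancellation is destroyed by postponing one of the
observations involved. This removes the need for a threshold and gives an
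explicit exponent.

\begin{thm}[Permanent bias of the asynchronous algorithm]
\label{thm:async}
There are $c_0,C,n_0>0$, depending only on $d$ and $b$, such that for
$n\geq n_0$ the following holds with probability at least $1-1/n$ over the
data. For all $K$, all initial templates with $J_0\leq c_0n$, all
$q\in(0,1/2]$, and all selection rules,
\begin{align}
    \E'[\Disp]\leq C\log^2n\left(\frac{n^{1/D}J_0}{qK}+n^{-1/D}\right),
    \label{eq:async}
\end{align}
where $\E'$ averages only over the postponements.
\end{thm}

\begin{proof}
\emph{The data.} Let $\rho=c_1n^{-1/D}$, and join two observations if their
distance is at most $3\rho$. By counting spanning trees, the expected number of
connected sets of size $j$ is at most
\begin{align}
    \binom nj j^{j-2}(C\rho^D)^{j-1}\leq ne^j(Cc_1^D)^{j-1}.
\end{align}
For small $c_1$, with probability at least $1-n^{-2}$, every component thus has
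at most $\log n$ points. The islands are the $\rho$-neighborhoods of the
components. They have diameter at most $3\rho\log n$ and mutual distance at
least $\rho$.

By~\eqref{eq:density} and a finite covering, with probability $1-Ce^{-cn}$
every cap of radius $1/20$ contains at least $c_2n$ observations. If an
observation were farther than $1/10$ from all templates at time $t$, we would
have $J_t\geq c_2n/400$. With $c_0=c_2/500$, this never happens.

\emph{One template.} Fix $\ell$, and let $T_\ell$ be the first time at which
$\|\mu_\ell^{(t)}-\mu_\ell^{(0)}\|>1/10$. The largest displacement of this
template is at most $20$ times its largest displacement up to time $T_\ell$.
So it suffices to consider steps with $t<T_\ell$. An observation joins a
cluster only when it is within $1/10$ of the template. Hence, for these $t$,
all members of the cluster, and all observations selected to join it, lie
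within $3/10$ of $\mu\triangleq\mu_\ell^{(t)}$.

Let $1\leq t<T_\ell$, and condition on the past and on $W_t$. Drop the indices
from $\A_\ell^{(t)}$, $s_\ell^{(t)}$, and $\Delta_\ell^{(t)}$. Let $x^\perp$
denote the component of $x$ orthogonal to $\mu$. For a unit vector
$x\in\B(\mu,3/10)$, we have $\|x^\perp\|\leq\|x-\mu\|\leq2\|x^\perp\|$.
Together with~\eqref{eq:smallcluster}, this gives, for nonempty $\A$,
\begin{align}
    \frac{\|s^\perp\|}{|\A|}\leq\|\Delta\|\leq\frac{4\|s^\perp\|}{|\A|},
    \qquad
    \|s\|\|\Delta\|^2\geq\|s^\perp\|\|\Delta\|. \label{eq:force}
\end{align}
The previous sum is parallel to $\mu$. Hence, $s^\perp$ is the sum of
$v^\perp$ over the observations that enter, minus the sum over those that
leave.

Let $W$ consist of the members of $W_t$ that would enter or leave this cluster.
If $W$ is empty, then $\Delta=0$. Otherwise, put $\rho'=\rho/(5\log n)$. If
$W\subseteq\B(\mu,\rho')$, then $|W|\leq\log n$ and
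$\|\Delta\|\leq4\rho'\log n$. Both endpoints of the step are then within $\rho$
of a member of $W$, so the step is free.

In the remaining case, choose $v\in W$ with $\|v^\perp\|\geq\rho'/2$, and
condition also on the decisions for all other observations. Two outcomes
remain, each with probability at least $q$. Number them so that
$\|s_1^\perp\|\geq\|s_2^\perp\|$. Since $s_1-s_2=\pm v$, we have
$\|s_1^\perp\|\geq\rho'/4$. Either $\A_2$ is empty and $\Delta_2=0$, or
$|\A_1|\leq2|\A_2|$. In both cases, \eqref{eq:force} gives
$\|\Delta_2\|\leq8\|\Delta_1\|$. The conditional expectations therefore satisfy
\begin{align}
    \E'\|\Delta\|\leq8\|\Delta_1\|
    \leq\frac{32}{q\rho'}\,\E'\big[\|s\|\|\Delta\|^2\big].
\end{align}

\emph{Summation.} At $t=0$ we use
$\|\Delta\|\leq\rho+2\|s\|\|\Delta\|^2/\rho$. Summing over $t$ and $\ell$ and
using~\eqref{eq:descent}, the paid steps with $t<T_\ell$ have expected total
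length at most $K\rho+CJ_0/(q\rho')$. Lemma~\ref{lem:islands} now
gives~\eqref{eq:async}.
\end{proof}

\subsection{Random initialization}

We now apply the two theorems to the experiment of Section~\ref{sec:problem}.

\begin{cor}[Alignment at all iterations]
\label{cor:random}
Consider a random initialization, with $n\geq K$ and $K\to\infty$.
\begin{enumerate}
\item[(a)] There is $\varepsilon_d>0$ such that, for
$0<\varepsilon\leq\varepsilon_d$ and $n\leq K^{1+\varepsilon}$,
Algorithm~\ref{alg:batch} with $R=K^{-1/D+\varepsilon}$ satisfies
$\E[\Disp]=O(K^{-1/(2D)})$.
\item[(b)] The asynchronous algorithm satisfies
\begin{align}
    \E[\Disp]\leq\frac{C\log^2n}{q}\left(\frac nK\right)^{\frac d{d-1}}
    K^{-\frac1{d-1}}. \label{eq:asyncrandom}
\end{align}
In particular, $\E[\Disp]\to0$ if $q$ is fixed and
$n\leq K^{1+1/d}/\log^2K$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $N\leq2K^{d\varepsilon}$ for large $K$, so
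$N^aR\leq2^aK^{(ad+1)\varepsilon-1/D}$. Take $\varepsilon_d=1/(2D(ad+1))$. The
exceptional event contributes at most $2/n$. For (b), insert~\eqref{eq:J0}
into~\eqref{eq:async}. By Markov's inequality, the exceptional events
contribute at most $2/n+CK^{-2/D}$.
\end{proof}

The threshold in (a) is mild. With probability at least
$1-n\exp(-cK^{D\varepsilon})$, it rejects nothing at $t=0$. Since each
rejection costs $R^2$, the largest rejected fraction over the whole run is at
most $J_0/(nR^2)=O_{\mathbb P}(K^{-2\varepsilon})$.

When $n/K$ is polylogarithmic in $K$ and $q$ is fixed, the
bound~\eqref{eq:asyncrandom} is $K^{-1/(d-1)}$ up to logarithmic factors. The
same holds for~\eqref{eq:batch} if $RK^{1/D}\geq1$ is also polylogarithmic. In
these regimes, the displacement scale found in~\cite{source} for one iteration
bounds the entire run, up to logarithms.

\section{Consequences and Extensions}
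\label{sec:extensions}

We give two consequences of these bounds, show that the sample size must be
restricted, and end with open problems.

\subsection{The output reproduces the hypothesis}

Since the templates hardly move, their distribution is inherited from the
initialization.

\begin{cor}[The limiting density ignores the signal]
\label{cor:density}
Consider the thresholded algorithm in the regime of
Corollary~\ref{cor:random}(a), or the asynchronous algorithm with a random
initialization, fixed $q$, and $K\leq n\leq K^{1+1/d}/\log^2K$. The final
templates $\widehat\mu_\ell$ satisfy, in probability,
\begin{align}
    \frac1K\sum_{\ell=0}^{K-1}\langle\widehat\mu_\ell,\mu_\ell^{(0)}\rangle\to1,
    \qquad
    \frac1K\sum_{\ell=0}^{K-1}\varphi(\widehat\mu_\ell)\to\int\varphi\,g\,d\sigma
\end{align}
for every continuous function $\varphi$.
\end{cor}

\begin{proof}
For unit vectors, $1-\langle x,y\rangle\leq\|x-y\|$, which gives the first
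claim. For Lipschitz $\varphi$, replacing $\widehat\mu_\ell$ by
$\mu_\ell^{(0)}$ changes the second average by $O(\Disp)$. The law of large
numbers and uniform approximation complete the proof.
\end{proof}

For comparison, optimal quantizers of a density $p$ in $\mathbb R^D$ have
limiting density proportional to $p^{D/(D+2)}$~\cite{graf}. In
Corollary~\ref{cor:density}, the density $p$ does not appear at all. In
particular, two runs on independent data sets from a common initialization
agree asymptotically, even if one data set contains a strong signal and the
other is pure noise.

\subsection{Fixed points of the batch algorithm without a threshold}

The sequential algorithm stops only at fixed points of the batch algorithm.
This gives a statement about the latter that involves no modification.

\begin{cor}[A fixed point near the initialization]
Consider a random initialization with $K\leq n\leq K^{1+1/d}/\log^2K$. There
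are templates $\widehat\mu_\ell$ and labels that are left unchanged by
Algorithm~\ref{alg:batch} with $R=\infty$, and such that
$K^{-1}\sum_\ell\|\widehat\mu_\ell-\mu_\ell^{(0)}\|\to0$ in probability.
\end{cor}

\begin{proof}
Run the sequential algorithm until every label has least cost. This happens
after finitely many reassignments, by Lemma~\ref{lem:cost}. Then apply
Corollary~\ref{cor:random}(b).
\end{proof}

\subsection{Large samples}

Friction is a finite-sample effect. The next theorem shows that, in every
dimension, Corollary~\ref{cor:random} fails once the clusters are large enough.
The proof uses an inner variation, that is, it tests the fixed-point equations
against a smooth vector field.

\begin{thm}[Large samples can move the templates]
\label{thm:converse}
For each $d\geq2$ there is a density $g$, bounded above and away from zero,
with the following property. Let $p\equiv1$, draw the templates from $g$, and
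let $n\geq K^{1+2/D+\varepsilon}$ for a fixed $\varepsilon>0$. Then
\begin{align}
    \liminf_{K\to\infty}\,
    \E\left[\frac1K\sum_{\ell=0}^{K-1}\|\widehat\mu_\ell-\mu_\ell^{(0)}\|\right]>0 .
\end{align}
Here, $\widehat\mu_\ell$ is the output of Algorithm~\ref{alg:batch} with
$RK^{1/D}\to\infty$ (including $R=\infty$), or of the asynchronous algorithm
run until every label has least cost.
\end{thm}

\begin{proof}
In this proof, constants depend only on $d$. Fix $z\in\Sph$ and a small $r>0$.
Let $g=r^{D^2/2}$ on $\B(z,3r)$, and let $g$ be constant elsewhere. Then
$\int g^{-2/D}d\sigma\leq C$, uniformly in $r$. The tail bound
behind~\eqref{eq:J0}, applied at each continuity point of $g$, and dominated
convergence give
\begin{align}
    \limsup_{K\to\infty}K^{2/D}\,\E J_0/n\leq C\int g^{-2/D}d\sigma\leq C .
\end{align}
Thus, for small $r$ and large $K$, with probability at least $1/2$,
\begin{align}
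    J_0/n\leq r^{-1/2}K^{-2/D}. \label{eq:budget}
\end{align}

\emph{A test field.} Let $G$ be the gradient of the convex function
$\psi(x)=(r^2+\|x-z\|^2)^{1/2}$ on $\mathbb R^d$. Then $\|G\|\leq1$ and
$\nabla^2\psi\succeq r^2\psi^{-3}I$. Define the tangent field
$\xi(v)=G(v)-\langle G(v),v\rangle v$. Its divergence on the sphere is the
tangential trace of $\nabla^2\psi$ minus $D\langle G(v),v\rangle$. Using this
and the monotonicity of $G$, we get, for $v,\mu\in\Sph$,
\begin{align}
    \Div\xi&\geq(3r)^{-1}\mathbf 1_{\B(z,r)}-D, \label{eq:div}\\
    \langle v,\xi(\mu)\rangle+\langle\mu,\xi(v)\rangle
    &=-\langle v-\mu,\xi(v)-\xi(\mu)\rangle\leq\|v-\mu\|^2. \label{eq:mono}
\end{align}
For the final templates, let
$e(v)=\min\{R^2,\min_\ell\|v-\widehat\mu_\ell\|^2\}$. Let $f(v)$ be the largest
value of $\langle v,\xi(\widehat\mu_\ell)\rangle$ over the labels of least cost
for $v$, where the label $*$ has value $0$. The function $e$ is Lipschitz.
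Almost everywhere, $\langle\nabla e,\xi\rangle$ equals
$-2\langle\widehat\mu_\ell,\xi(v)\rangle$ where $\ell$ has least cost, and $0$
where $*$ does. Integration by parts and~\eqref{eq:div}--\eqref{eq:mono} yield
\begin{align}
    \int f\,d\sigma\leq\int e\,d\sigma-\frac12\int e\Div\xi\,d\sigma
    \leq d\int e\,d\sigma-\frac1{6r}\int_{\B(z,r)}e\,d\sigma .
    \label{eq:virial}
\end{align}
Let $\sigma_n$ be the empirical measure of the observations. At termination,
each cluster sum is parallel to $\widehat\mu_\ell$, and hence orthogonal to
$\xi(\widehat\mu_\ell)$. Therefore,
\begin{align}
    \int f\,d\sigma_n\geq0,\qquad\int e\,d\sigma_n\leq J_0/n . \label{eq:terminal}
\end{align}

\emph{Uniform deviations.} Consider the sets $\{e>u\}$ and $\{\pm f>u\}$, over
all $u$ and all configurations of $K$ templates. Membership of a point is
determined by the signs of $O(K^2)$ affine functions of the $2dK+1$ parameters
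$(\widehat\mu_\ell,\xi(\widehat\mu_\ell))_\ell$ and $u$. So these sets have at
most $M=(CnK^2)^{2dK+1}$ traces on any $2n$ points. By the Vapnik-Chervonenkis
relative deviation inequalities~\cite[Theorem~5.1]{bbl}, with probability at
least $1-2/n$, each such set $S$ satisfies
\begin{align}
    |\sigma_n(S)-\sigma(S)|\leq C\big(\sqrt{\lambda\sigma(S)}+\lambda\big),
    \qquad\text{provided}\quad\lambda\geq n^{-1}\log(4nM).
\end{align}
For large $K$ we may take $\lambda=K^{-2/D-\varepsilon/2}$. Put
$\theta=K^{-\varepsilon/4}$, use
$\sqrt{\lambda\sigma(S)}\leq\theta u\,\sigma(S)+\lambda/(\theta u)$, and
integrate over the levels $u\in[\lambda,4]$. The levels below $\lambda$
contribute at most $2\lambda$. Since $f^2\leq e\leq4$, we obtain, for
$h\in\{e,f\}$,
\begin{align}
    \left|\int h\,d\sigma_n-\int h\,d\sigma\right|
    \leq C\theta\int e\,d\sigma+\frac{C\lambda}{\theta}\log\frac4\lambda
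    =o(1)\left(\int e\,d\sigma+K^{-2/D}\right).
\end{align}
With~\eqref{eq:budget} and~\eqref{eq:terminal}, this gives
$\int e\,d\sigma\leq2r^{-1/2}K^{-2/D}$ and $\int f\,d\sigma\geq-o(K^{-2/D})$.
Hence, by~\eqref{eq:virial},
\begin{align}
    \int_{\B(z,r)}e\,d\sigma\leq Cr^{1/2}K^{-2/D}. \label{eq:upper}
\end{align}

\emph{Counting templates.} Let $m=r^{D^2/2}\sigma(\B(z,3r))$, and suppose that
at most $3mK$ final templates lie in $\B(z,2r)$. For small $c$, the caps of
radius $cr^{-D/2}K^{-1/D}$ around them cover at most half of $\B(z,r)$. For
large $K$, this radius is less than both $r$ and $R$. The integral
in~\eqref{eq:upper} is then at least $c'r^D\cdot r^{-D}K^{-2/D}$, a
contradiction if $r$ is small enough. So more than $3mK$ templates end in
$\B(z,2r)$. With probability tending to one, at most $2mK$ start in
$\B(z,3r)$. Thus, with probability at least $1/2-o(1)$, at least $mK$ templates
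move by at least $r$.
\end{proof}

\subsection{Future work}

The main open problem is to remove the threshold from
Corollary~\ref{cor:random}(a). By Theorem~\ref{thm:batch}, it would suffice to
show that, from a random initialization, the batch algorithm never creates a
cell of radius $K^{-1/(d-1)+\varepsilon}$. A second problem is the exact
critical sample size for asynchronous updates, whose exponent lies between
$1+1/d$ and $1+2/(d-1)$. Finally, our argument does not cover Hartigan's
algorithm, which can make a large step with an arbitrarily small gain. That
algorithm escapes the high-dimensional traps studied in~\cite{lederman}, and it
would be useful to know whether it also escapes the present one.

\begin{thebibliography}{99}

\bibitem{henderson}
R.~Henderson, ``Avoiding the pitfalls of single particle cryo-electron
microscopy: Einstein from noise,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110,
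pp.~18037--18041, 2013.

\bibitem{gmm}
A.~Balanov, T.~Bendory, and W.~Huleihel, ``Confirmation bias in Gaussian
mixture models,'' arXiv:2408.09718.

\bibitem{source}
A.~Balanov and T.~Bendory, ``A geometric analysis of initialization bias in
spherical $K$-means in the weak signal regime,'' arXiv:2609.02205, 2026.

\bibitem{klatt}
M.~A. Klatt, G.~Last, L.~Lotz, and D.~Yogeshwaran, ``Invariant transports of
stationary random measures: asymptotic variance, hyperuniformity, and
examples,'' arXiv:2506.05907, 2025.

\bibitem{lederman}
R.~R. Lederman, D.~Silva-S\'anchez, Z.~Chen, G.~Mordant, A.~Balanov, and
T.~Bendory, ``The catastrophic failure of the $k$-means algorithm in high
dimensions, and how Hartigan's algorithm avoids it,'' arXiv:2602.09936, 2026.

\bibitem{dhillon}
I.~S. Dhillon and D.~S. Modha, ``Concept decompositions for large sparse text
data using clustering,'' \emph{Machine Learning}, vol.~42, pp.~143--175, 2001.

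\bibitem{dave}
R.~N. Dav\'e, ``Characterization and detection of noise in clustering,''
\emph{Pattern Recognition Letters}, vol.~12, pp.~657--664, 1991.

\bibitem{harpeled}
S.~Har-Peled and B.~Sadri, ``How fast is the $k$-means method?,''
\emph{Algorithmica}, vol.~41, pp.~185--202, 2005.

\bibitem{amr}
D.~Arthur, B.~Manthey, and H.~R\"oglin, ``$k$-means has polynomial smoothed
complexity,'' in \emph{Proc. IEEE FOCS}, 2009; arXiv:0904.1113.

\bibitem{nns}
S.~Nanda, C.~M. Newman, and D.~L. Stein, ``Dynamics of Ising spin systems at
zero temperature,'' in \emph{On Dobrushin's Way: From Probability Theory to
Statistical Physics}, American Mathematical Society, 2000.

\bibitem{graf}
S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability
Distributions}, Lecture Notes in Mathematics, vol.~1730, Springer, 2000.

\bibitem{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of classification: a survey
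of some recent advances,'' \emph{ESAIM: Probability and Statistics}, vol.~9,
pp.~323--375, 2005.

\end{thebibliography}

\appendix
\section{Small steps in a generic window}
\label{app:proof}

This appendix proves Proposition~\ref{prop:large}. If all the templates in a
neighborhood make small steps, then the reassigned observations nearly satisfy
a system of polynomial equations. We show that this system contains a bounded
subsystem that random points are unlikely to satisfy. Throughout, $n$ and hence
$N$ are large, and the exponent in $N^{O(1)}$ depends only on $d$.

\subsection{Notation and definitions}

We use three precisions,
\begin{align}
    \tau=N^{-a_1},\qquad\eta=\tau^{2d+1},\qquad\delta=\frac{\eta}{NH},
\end{align}
where $a_1=a_1(d)\geq d+2$ is chosen in Lemma~\ref{lem:generic}. This defines
$a_0$. Recall that $R\leq\delta N^{-3}$.

Let $\Pi$ be a Poisson process on $\Sph$ with intensity $2bn\sigma$. Keeping
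each point $v$ with probability $p(v)/b$ leaves a Poisson number of i.i.d.\
points with density $p$, with mean $2n$. We may therefore couple the
observations with $\Pi$ so that, with probability $1-e^{-cn}$, they are
distinct points of $\Pi$.

Let $\mathcal W$ be a maximal $NR$-separated subset of $\Sph$. Then
$|\mathcal W|\leq Cn$, and every point of the sphere is within $NR$ of
$\mathcal W$. The \emph{window} of $w\in\mathcal W$ is $U_w=\B(w,3NR)$. Let
$\pi_w$ be $R^{-1}$ times the orthogonal projection onto
$w^\perp\cong\mathbb R^D$. It maps $U_w$ injectively into the ball
$\Omega=\{y:\|y\|\leq3N\}$. For $v,v'\in U_w$, we have
$|\langle v-v',w\rangle|\leq\frac92N^2R^2$, and hence
\begin{align}
    0\leq R^{-2}\|v-v'\|^2-\|\pi_wv-\pi_wv'\|^2\leq21N^4R^2\leq\delta .
    \label{eq:chart}
\end{align}
The set $Y_w=\pi_w(\Pi\cap U_w)$ is a Poisson process in $\Omega$ with
intensity at most $CnR^D\leq N^2$.

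Put $L=16d^2$. A \emph{signed sum} is an expression
$\sum_{i=1}^j\epsilon_iy_i$ in distinct variables $y_i\in\mathbb R^D$, with
$1\leq j\leq L$ and $\epsilon_i=\pm1$. If $\sum_i\epsilon_i\neq0$, dividing by
this number gives a \emph{signed mean}. Let $\mathcal Q$ consist of those
polynomials in the following list that are not identically zero:
\begin{enumerate}
\item[(a)] the first coordinate of a signed sum, or of $m-m'$;
\item[(b)] $\det(y_1-y_0,\ldots,y_D-y_0)$;
\item[(c)] $\|y-m\|^2-1$ and $\|y-m\|^2-\|y-m'\|^2$.
\end{enumerate}
Here, $m$ and $m'$ are signed means, which may share variables, and $y$ is one
of their variables. Up to renaming variables, $\mathcal Q$ is a finite family
that depends only on $d$. Its members have degree at most $d$.

We call $w$ \emph{generic} if $|Y_w|\leq H$ and the following hold.
\begin{enumerate}
\item[(G1)] Every $Q\in\mathcal Q$ has absolute value at least $\tau$ at every
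tuple of distinct points of $Y_w$.
\item[(G2)] There is no $x\in\Omega$ for which $2d-1$ pairwise disjoint subsets
of $Y_w$ each have a signed mean $m$ and an element $y$ with
$\big|\|y-m\|^2-\|y-x\|^2\big|\leq\tau$.
\item[(G3)] For all $k\geq1$ and $x_1,\ldots,x_k\in\Omega$, fewer than $dk$
points of $Y_w$ are \emph{tight}. A point $y$ is tight if
$\big|\|y-x_i\|^2-1\big|\leq\eta$ for some $i$, or if
$\big|\|y-x_i\|^2-\|y-x_j\|^2\big|\leq\eta$ for some $i,j$ with
$\|x_i-x_j\|\geq\tau^2$.
\end{enumerate}
This property depends only on $\Pi\cap U_w$, and not on the templates.

\subsection{Auxiliary results}

We first show that a precision polynomial in $N$ suffices for most windows to
be generic.

\begin{lem}[Most windows are generic]
\label{lem:generic}
If $a_1=a_1(d)$ is large enough, then each $w$ satisfies $|Y_w|\leq H$ with
probability at least $1-n^{-3}$, and is generic with probability at least
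$1-1/N$.
\end{lem}

\begin{proof}
The Poisson variable $|Y_w|$ has mean at most $CN^d$. It therefore exceeds
$H=N^{d+1}$ with probability at most $e^{-H}\leq n^{-3}$.

Let $Q$ be a polynomial of degree $k\geq1$ in at most $2L$ vector variables.
Choose a unit direction on which its homogeneous part of degree $k$ does not
vanish. On each line in this direction, $Q$ is a polynomial of degree $k$ with
the same leading coefficient. Factoring it shows that $|Q|\leq u$ on a set of
length $O(u^{1/k})$. For a Poisson process, the expected number of tuples of
distinct points in a set is the product intensity of that set. Hence, the
expected number of such tuples from $Y_w$ with $|Q|\leq u$ is at most
\begin{align}
    C_QN^{O(1)}u^{1/k}, \label{eq:sublevel}
\end{align}
where $C_Q$ depends only on the top-degree part of $Q$. The only constant in
$\mathcal Q$ is $-1$. So (G1) fails with probability at most
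$N^{O(1)}\tau^{1/d}$.

For (G2), move $x$ to a $(\tau/N)$-net of $\Omega$, which has
$N^{O(1)}\tau^{-D}$ points. This changes the expression by at most $12\tau$.
For fixed $x$, its quadratic part is $\|y-m\|^2-\|y\|^2$. This form does not
depend on $x$, and it is nonzero, as one sees by making all variables equal.
The $2D+1$ subsets are disjoint, so the bounds~\eqref{eq:sublevel} multiply.
The failure probability is at most
$N^{O(1)}\tau^{-D}\tau^{(2D+1)/2}=N^{O(1)}\tau^{1/2}$.

For (G3), only $k\leq H$ matters when $|Y_w|\leq H$. Move each $x_i$ to an
$(\eta/N)$-net of $\Omega$. A tight point remains tight with $25\eta$ and
$\tau^2/2$ in place of $\eta$ and $\tau^2$. For fixed net points, the tight
region is contained in $k$ shells of thickness $O(\eta)$ and $k^2$ slabs of
width $O(\eta/\tau^2)$. Its expected number of points is at most
$\Lambda=N^{O(1)}\eta/\tau^2$, so it contains $dk$ or more points with
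probability at most $\Lambda^{dk}$. The failure probability is at most
\begin{align}
    \sum_{k\geq1}\big(N^{O(1)}\eta^{-D}\Lambda^d\big)^k
    =\sum_{k\geq1}\big(N^{O(1)}\eta\,\tau^{-2d}\big)^k
    =\sum_{k\geq1}\big(N^{O(1)}\tau\big)^k .
\end{align}
None of the exponents $O(1)$ depends on $a_1$, so a large $a_1$ proves the
lemma.
\end{proof}

The next lemma ensures that two templates always have a bisector.

\begin{lem}[Templates remain distinct]
\label{lem:distinct}
Almost surely, in every run from pairwise distinct templates, the templates are
pairwise distinct at all times.
\end{lem}

\begin{proof}
Almost surely, no two disjoint nonempty sets of observations have the same
normalized sum. Indeed, given all observations but one, equality confines the
last one to a line. We now use induction on $t$. Two templates with nonempty
clusters have distinct updates. A template with an empty cluster stays in
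place, outside the closed Voronoi cell of every other template. Each other
template stays in its own closed cell, because that cell is the intersection of
the sphere with a convex cone.
\end{proof}

For the remaining two lemmas, assume that the observations belong to $\Pi$ and
that the conclusion of Lemma~\ref{lem:distinct} holds. Fix a run, a time
$t\geq1$, and a generic $w$. We identify the observations in $U_w$ with their
images under $\pi_w$, and write $x_\ell=\pi_w\mu_\ell^{(t)}$.

Following~\cite{amr}, form a directed multigraph on the labels, including $*$.
Each observation with $z_i^{(t-1)}\neq z_i^{(t)}$ is an edge from its old label
to its new label. Let $E_\ell$ be the set of edges at template $\ell$, with sign
$\epsilon_\ell(y)=1$ for entering edges and $-1$ for leaving edges. Steps have
length at most $R$. Hence, at time $t$, an edge is within $R$ of its new
template and within $2R$ of its old one, and adjacent templates are within $3R$
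of each other.

Call $\ell$ \emph{slow} if $\mu_\ell^{(t)}\in\B(w,2NR)$ and both
$\Delta_\ell^{(t-1)}$ and $\Delta_\ell^{(t)}$ have length at most $\delta R$.
The clusters $\A_\ell^{(t-1)}$ and $\A_\ell^{(t)}$ of a slow template lie in
$U_w$.

\begin{lem}[Equations forced by slow templates]
\label{lem:slow}
Let $k$ and $\ell$ be slow. Then
\begin{align}
    \Big\|\sum_{y\in E_\ell}\epsilon_\ell(y)(y-x_\ell)\Big\|\leq\eta .
    \label{eq:balance}
\end{align}
An edge $y$ between $\ell$ and $*$ satisfies
$\big|\|y-x_\ell\|^2-1\big|\leq\eta$. An edge $y$ between $k$ and $\ell$
satisfies
\begin{align}
    \big|\|y-x_\ell\|^2-\|y-x_k\|^2\big|\leq\eta,
    \qquad
    \|x_k-x_\ell\|\geq\tau^2 . \label{eq:tight}
\end{align}
\end{lem}

\begin{proof}
Let $\A$ be $\A_\ell^{(t-1)}$ or $\A_\ell^{(t)}$. If $\A$ is nonempty, let $s$
be its sum on the sphere and let $\mu'=s/\|s\|$. By~\eqref{eq:smallcluster},
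$\|s-|\A|\mu'\|=|\A|-\|s\|\leq|\A|R^2/2$. Also,
$\|\mu'-\mu_\ell^{(t)}\|\leq\delta R$. Applying $\pi_w$ gives
\begin{align}
    \Big\|\sum_{y\in\A}(y-x_\ell)\Big\|\leq2\delta|\A| , \label{eq:mean}
\end{align}
which is trivial for empty $\A$. Subtracting the sums for the two clusters
proves~\eqref{eq:balance}, since $4\delta H\leq\eta$.

An edge weakly prefers its old label at time $t-1$, and prefers its new label
at time $t$. Between these times, its cost for a slow endpoint changes by at
most $5\delta R^2$, and its cost for $*$ does not change. Its two costs at time
$t$ thus differ by at most $10\delta R^2$. By~\eqref{eq:chart}, the
corresponding expressions in the chart differ by at most $11\delta\leq\eta$.

It remains to prove the separation. Suppose that an edge goes from $k$ to
$\ell$ and that $\|x_k-x_\ell\|<\tau^2$. Then
$\|\mu_k^{(t)}-\mu_\ell^{(t)}\|\leq2\tau^2R$, by~\eqref{eq:chart}. Let $u$ be
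the unit vector along $\mu_\ell^{(t)}-\mu_k^{(t)}$. Each $v\in\A_\ell^{(t)}$
has $\langle v,u\rangle\geq0$, while
\begin{align}
    \sum_{v\in\A_\ell^{(t)}}\langle v,u\rangle
    =\|s_\ell^{(t)}\|\langle\mu_\ell^{(t+1)},u\rangle\leq2H\tau^2R .
\end{align}
So each term lies in $[0,2H\tau^2R]$. Since $u$ is orthogonal to
$\mu_k^{(t)}+\mu_\ell^{(t)}$, we have $|\langle u,w\rangle|\leq3NR$. Thus, the
projection $u'$ of $u$ onto $w^\perp$ has norm at least $1/2$. For two points
$y,y'$ of $\A_\ell^{(t)}$ in the chart,
\begin{align}
    |\langle y-y',u'\rangle|
    \leq2H\tau^2+R^{-1}\cdot3NR\cdot\tfrac92N^2R^2\leq3H\tau^2 .
\end{align}
This cluster has diameter at most $2$ in the chart. Any $d$ of its points would
therefore give a determinant of type (b) of size at most $CH\tau^2<\tau$. By
(G1), $|\A_\ell^{(t)}|\leq D$. The same argument at time $t-1$, with $k$ and
$\ell$ exchanged, gives $|\A_k^{(t-1)}|\leq D$. There the templates are within
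$2(\tau^2+\delta)R$ of each other, and the displayed bounds are unchanged.

Both sets contain the edge, so they are nonempty. By~\eqref{eq:mean}, their
means differ by at most $\tau^2+4\delta<\tau$. By (G1), the two sets are equal.
Thus, every point of $\A_k^{(t-1)}$ changed its label to $\ell$, and is
strictly closer to $\mu_\ell^{(t)}$ than to $\mu_k^{(t)}$. Summing over these
points gives
$\langle s_k^{(t-1)},\mu_\ell^{(t)}\rangle>
\langle s_k^{(t-1)},\mu_k^{(t)}\rangle=\|s_k^{(t-1)}\|$, which is impossible.
\end{proof}

We now show that these equations cannot hold throughout a neighborhood of a
moving template. No bound on the number of neighbors of a template is assumed.

\begin{lem}[A slow neighborhood is at rest]
\label{lem:rest}
Suppose that $\mu_{\ell_0}^{(t)}\in\B(w,NR)$, and that every template within
$NR$ of $\mu_{\ell_0}^{(t)}$ is slow. Then $\Delta_{\ell_0}^{(t)}=0$.
\end{lem}

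\begin{proof}
Suppose otherwise. Then the cluster of $\ell_0$ has changed, so
$E_{\ell_0}\neq\emptyset$.

\emph{A set with a small boundary.} For integers $0\leq j\leq N/3$, let $V_j$
consist of the templates within $3jR$ of $\mu_{\ell_0}^{(t)}$ that have at
least one edge. These templates are slow, and their edges lie in $U_w$. Hence,
$1\leq|V_j|\leq2H$. Put $\gamma=1/(4d)$. Since $(1+\gamma)^{N/3-1}>2H$ for
large $N$, there are consecutive sets $V=V_j$ and $V'=V_{j+1}$ with
$|V'|\leq(1+\gamma)|V|$. Every neighbor of a member of $V$ lies in
$V'\cup\{*\}$.

\emph{Most degrees are bounded.} By Lemma~\ref{lem:slow}, every edge at $V$ is
tight for the points $(x_\ell)_{\ell\in V'}$. By (G3), there are at most
$2d|V|$ such edges, so the degrees in $V$ sum to at most $4d|V|$. Call a
template \emph{light} if it belongs to $V$ and has degree at most $L=16d^2$. At
most $\gamma|V|$ members of $V$ have larger degree. Thus, at least
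$(1-\gamma)|V|$ templates are light, and at most $2\gamma|V|$ members of $V'$
are not.

Let $\ell$ be light. If its signs summed to zero, \eqref{eq:balance} would give
a signed sum of norm at most $\eta$, contrary to (G1). So $E_\ell$ and its
signs define a signed mean $m_\ell$, and $\|m_\ell-x_\ell\|\leq\eta$. For
$y\in E_\ell$, replacing $x_\ell$ by $m_\ell$ changes $\|y-x_\ell\|^2$ by at
most $5\eta$.

\emph{Edges at light templates.} An edge $y$ between $\ell$ and $*$ would give
$\big|\|y-m_\ell\|^2-1\big|\leq6\eta<\tau$. This polynomial equals $-1$ at the
origin, so (G1) excludes such an edge.

An edge $y$ between two light templates $k$ and $\ell$ would make
\begin{align}
    \|y-m_\ell\|^2-\|y-m_k\|^2=\langle m_k-m_\ell,\,2y-m_k-m_\ell\rangle
\end{align}
at most $11\eta<\tau$ in absolute value. By (G1), this polynomial in the points
of $E_k\cup E_\ell$ vanishes identically. Restricting the variables to a
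coordinate axis shows that one of the two linear factors vanishes identically.
The first does not, since $\|m_k-m_\ell\|\geq\tau^2-2\eta>0$
by~\eqref{eq:tight}. So $m_k+m_\ell=2y$ identically. The coefficients of a
signed mean have absolute value at most $1$, so $y$ has coefficient $1$ in both
means. Any other $y'\in E_\ell$ then has coefficient
$\epsilon_\ell(y')/\epsilon_\ell(y)$ in $m_\ell$. Its coefficient in $m_k$ is
zero if $y'\notin E_k$. If $y'\in E_k$, the coefficient is the same as in
$m_\ell$, because both signs are reversed at $k$. In neither case does $y'$
cancel from $m_k+m_\ell$. Hence, $E_\ell=\{y\}$, and likewise $E_k=\{y\}$. This
gives $m_k=m_\ell$, which we have excluded.

\emph{Counting.} It follows that the light templates have pairwise disjoint
edge sets, and that each is adjacent to a member $k$ of $V'$ that is not light.
An edge $y$ between a light $\ell$ and such a $k$ satisfies
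$\big|\|y-m_\ell\|^2-\|y-x_k\|^2\big|\leq6\eta\leq\tau$. By (G2), each such $k$
has at most $2d-2$ light neighbors. Therefore,
\begin{align}
    (1-\gamma)|V|\leq(2d-2)\cdot2\gamma|V|=(1-4\gamma)|V|,
\end{align}
a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}

Join two points of $\mathcal W$ if their distance is at most $7NR$. This graph
has degree at most $C$, and nonadjacent points have disjoint windows. It has at
most $nC^j$ connected sets of size $j$, and each contains at least $cj$
pairwise nonadjacent points. The restrictions of $\Pi$ to disjoint windows are
independent. By Lemma~\ref{lem:generic}, the probability that some connected
set of $\lceil\log n\rceil$ points contains no generic point is at most
\begin{align}
    n\,(CN^{-c})^{\lceil\log n\rceil}\leq n^{-2}.
\end{align}
We discard this event, the event that some window has more than $H$ points, the
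failure of the coupling, and the null event of Lemma~\ref{lem:distinct}. Their
total probability is at most $1/n$.

Every cap of radius $2NR$ lies in a window, which proves (i). For each
connected component of nongeneric points, let its island be the union of the
caps $\B(w,2NR)$ over the component. The islands have diameter at most
$7NR\log n+4NR\leq8N^2R$ and mutual distance at least $3NR$.

Finally, let $\Delta_\ell^{(t)}$ be a nonzero paid step with $t\geq1$, and
choose $w\in\mathcal W$ within $NR$ of $\mu_\ell^{(t)}$. Both endpoints of the
step lie in $\B(w,2NR)$. Since the step is paid, $w$ is generic. By
Lemma~\ref{lem:rest}, some template $k$ within $NR$ of $\mu_\ell^{(t)}$ is not
slow. As $\mu_k^{(t)}\in\B(w,2NR)$, one of $\Delta_k^{(t-1)}$ and
$\Delta_k^{(t)}$ is longer than $\delta R$. This proves (ii). \qed

\end{document}
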